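# The Memory Complexity of Meta-Stackelberg Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server that does not know which attack it faces has to adapt its defense online. Meta-Stackelberg defenses were proposed as a way to do so without a posterior over attack types, whose discretization suffers from the curse of dimensionality. We determine how much memory any adaptation rule needs. In a strictly competitive Bayesian Stackelberg Markov game with $K$ attack types and effective horizon $H$, an $\varepsilon$-optimal defense needs at most $O((H/\varepsilon)^{(K-1)/2})$ memory states. We prove that $\Omega(H^{(K-1)/2})$ states are necessary in a fixed finite game, even for randomized rules with a free clock. This is the size of a belief grid of mesh $H^{-1/2}$. Below this threshold, performance follows a staircase with steps at $H^{1/2},H,H^{3/2},\dots$. The loss can be almost total: in a second game the equilibrium defense earns $0.99$, while every rule with $H^{cK}$ states earns at most $0.01$. The lower bounds also cover rules with real parameters. They rest on a martingale form of the Aleksandrov–Bakelman–Pucci maximum principle.

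## 1 Introduction

Federated learning (FL) trains a shared model from updates sent by many clients (McMahan et al., 2017), and some of those clients may be malicious. Their attacks can hide in the noise of honest updates (Baruch et al., 2019) and can be optimized for long-term damage (Li et al., 2022). The server rarely knows which attack it faces.

Pan et al. (2023) model this situation as a Bayesian Stackelberg Markov game (BSMG). In their meta-Stackelberg equilibrium, the defender commits to an initial policy and an adaptation rule, and each attacker type best responds. They argue that such a rule can replace Bayesian belief updates and so avoid the curse of dimensionality. Their analysis, however, concerns stationary points for one fixed gradient rule. It leaves the underlying question open: *can a near-optimal adaptation rule be smaller than a belief?*

There are reasons to expect that it can. If each type follows a fixed rulebook, the defender faces a partially observable Markov decision process. A number of memory states independent of the horizon then suffices (Chatterjee et al., 2022; Venel and Ziliotto, 2016). If the attacker is strategic but its type is known, a stationary defense is optimal (Shapley, 1953).

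We show that against a strategic attacker of hidden type, the answer in the worst case is no. The attacker can lower its attack rate to order $H^{-1/2}$, where the attack still matters but each round carries very little evidence. The defender must then accumulate evidence in $K-1$ directions at once, and each direction multiplies its memory by $\sqrt H$.

**Our contributions** are listed below. Related work is discussed in Appendix D.

- We show that the worst-case memory of a near-optimal defense is $\Theta(H^{(K-1)/2})$ states, or $\frac{K-1}{2}\log_2H+O(1)$ bits (Theorem 4.1 and Corollary 4.6). The hard game does not depend on $H$.
- We describe the trade-off between memory and performance in that game. It is a staircase, and projected gradient adaptation attains its steps (Theorem 4.5).
- We show that a rule with real parameters must adapt at least $K-1$ of them, unless its sensitivity grows polynomially in $H$ (Corollary 4.6).
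- We give a game with fully observed rewards in which every rule with $H^{cK}$ states loses almost the whole payoff (Theorem 4.7).

## 2 Model Formulation

### 2.1 Threat Model

One attacker controls all malicious clients. Its private type specifies the attack, for example a backdoor trigger. The server sees a public state and a feedback signal, but not the attacker's moves. The attacker knows the defense and the horizon.

### 2.2 Bayesian Stackelberg Markov Game

A BSMG has finite sets of types, states, actions and observations, and a fixed initial state $s_0$. A type $\xi\in\Xi=\{1,\dots,K\}$, where $K\ge2$, is drawn from a prior $Q$ and told to the attacker. Each round $t=0,1,\dots$ proceeds as follows.

- The defender and the attacker simultaneously choose actions $a_t$ and $b_t$.
- The defender earns $r(s_t,a_t,b_t,\xi)$, where $|r|\le r_{\max}$.
- The next state and an observation $(s_{t+1},o_t)$ are drawn from $\mathcal T(\cdot\mid s_t,a_t,b_t,\xi)$.

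The defender sees the states, its own actions and the observations. The attacker sees all of these and its own actions. As in Pan et al. (2023), the game is strictly competitive, so a best response minimizes the defender's payoff.

Payoffs are discounted with effective horizon $H\ge2$. Throughout,
$$\lambda=1/H,\qquad \gamma=1-\lambda,\qquad \delta=H^{-1/2},\qquad d=K-1 .$$
For a random sequence $Z_t$, write $\mathsf D[Z_t]=\sum_{t\ge0}\lambda\gamma^t\,\mathbb EZ_t$. The defender's payoff is $\mathsf D[r_t]$. We often use the identity
$$\mathsf D\Big[\sum_{u<t}Z_u\Big]=\sum_{t\ge0}\gamma^{t+1}\,\mathbb EZ_t. \tag{1}$$

For $x,y\in\mathbb R^K$, the Euclidean norm is $|x|$, the mean coordinate is $\bar x$, and the coordinatewise product is $x\circ y$. We put $\langle x,y\rangle=x\cdot y/K$ and $\|x\|^2=\langle x,x\rangle$. Superscripts denote coordinates, $e_k$ is a standard basis vector, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

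## 3 Meta-Stackelberg Equilibrium with Bounded Memory

**Definition 3.1 (Adaptation rule).** A rule $\Psi$ consists of a memory set $\Theta$, a law for $\theta_0$, and kernels
$$a_t\sim\pi_t(\cdot\mid s_t,\theta_t),\qquad \theta_{t+1}\sim\Psi_t(\cdot\mid\theta_t,s_t,a_t,o_t,s_{t+1}).$$
All these laws have finite support. The rule has $|\Theta|$ *memory states*. It is *clock-free* if the kernels do not depend on $t$.

The memory $\theta_t$ holds everything the defender stores between rounds, such as policy weights, gradient accumulators or beliefs. Pre-training and computation are unrestricted, and the rule may depend on the game and on $H$. Every strategy is a rule whose memory is the history.

**Definition 3.2 (Near-optimal defense).** The guarantee of a rule is
$$V_H(\Psi)=\sum_{\xi}Q(\xi)\,\inf_\phi\ \mathsf D_{\Psi,\phi,\xi}[r_t],$$
where $\phi$ ranges over attacker strategies. The meta-Stackelberg value is $V_H^*=\sup_\Psi V_H(\Psi)$. A rule is *$\varepsilon$-optimal* if $V_H(\Psi)\ge V_H^*-\varepsilon$.

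This is the commitment problem of Pan et al. (2023), with adaptation allowed in every round and with every round counted in the payoff.

## 4 Memory Complexity of Adaptation

All proofs are in Appendix C.

### 4.1 Sufficient Memory

The upper bound combines promised payoff vectors with classical polytope approximation.

**Theorem 4.1.** *In every BSMG, for all $H\ge2$ and $0<\varepsilon\le r_{\max}$, some clock-free $\varepsilon$-optimal rule has at most $C_K(r_{\max}H/\varepsilon)^{(K-1)/2}$ memory states. The constant $C_K$ depends only on $K$.*

### 4.2 Two Games with Stealthy Attacks

Both hard games use the following dynamics. Fix $\beta>0$, put $\rho=\beta/\sqrt d$, and let $Q$ be uniform. The state consists of a sign $\omega\in\{+1,-1\}$ and a flag, *live* or *frozen*. Play starts at $(+1,\text{live})$. Frozen states are absorbing and emit a constant observation.

In a live state, the attacker idles or attacks, and the defender waits or audits.

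- If the attacker idles, the observation is uniform on $\Xi$.
- If it attacks, the result is a *hit*, $o=*$, with probability $1/(1+\rho)$. Otherwise the attack fails and leaves a *trace*, $o=\xi$. A trace looks like an idle round.
- If there is a hit or an audit but not both, the sign flips. If there are both, the state freezes with its current sign. Otherwise the state is unchanged.

**The scoring game.** Here $\beta\le1/2$. In every round the defender also chooses countermeasure levels $f_t\in[-1,1]^K$ from the grid of mesh $1/\lceil\beta^{-3}\rceil$. Its reward, which it does not observe, is
$$r_t=\omega_t+g(f_t,\xi),\qquad g(f,\xi)=2(f^\xi-\bar f)-\|f\|^2 .$$
Thus $r_{\max}=6$.

**The repair game.** Fix $\varepsilon\in(0,1/2)$ and set $\beta=12\varepsilon^{-3}$. In a live state, instead of waiting or auditing, the defender may commit to a post-training repair $D\subseteq\Xi$ with $|D|\le\varepsilon K$. The state then moves to an absorbing state *safe* if $\xi\in D$, and to an absorbing state *lost* otherwise. The reward is $1$ in $(+1,\text{live})$ and in *safe*, and $0$ elsewhere. We put $f_t=\mathbf 1_D$ in the rounds after a commitment, and $f_t=0$ otherwise.

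A single real number can encode an entire history, so a lower bound for real parameters needs some regularity. A *test law* draws each observation from a distribution that depends only on the current state. In the repair game, we stop running the rule once it commits. The *outlook* of a rule under a test law is
$$F_t(s,\theta)=\mathbb E\Big[\sum_{j\ge0}\lambda\gamma^jf_{t+j}\ \Big|\ s_t=s,\ \theta_t=\theta\Big],$$
where $s$ is a live or frozen state.

**Definition 4.2 (Size).** A rule has *$q$ parameters and sensitivity $L\ge1$* if $\Theta\subseteq[0,1]^q$ and $F_t(s,\cdot)$ is $L$-Lipschitz for all $t$, $s$ and test laws. A rule has *size at most $N$* if either of the following holds:

- it has at most $N$ memory states;
- it has $q\le K$ parameters and sensitivity $L$, with $(L\sqrt H)^q\le N$.

### 4.3 The Evidence a Small Rule Can Use

The first lemma says that a conditional expectation confined to a small set can seldom fluctuate in all directions at once.

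**Lemma 4.3 (Maximum principle).** *Let $(\mathcal F_t)$ be a filtration of finite $\sigma$-algebras, and let $f_t\in[-1,1]^n$ be $\mathcal F_{t+1}$-measurable. Put*
$$F_t=\mathbb E\Big[\sum_{j\ge0}\lambda\gamma^jf_{t+j}\,\Big|\,\mathcal F_t\Big],\qquad \Delta_t=F_{t+1}-\mathbb E[F_{t+1}\mid\mathcal F_t].$$
*For $\tau>0$, call an atom $v$ of $\mathcal F_t$ $\tau$-spread if $\mathbb E[\,|p\cdot\Delta_t|\mid v]\ge\tau|p|$ for all $p\in\mathbb R^n$. Let $I_t$ be the indicator of the $\tau$-spread atoms, and let $\Gamma=\mathsf D[I_t]$. Suppose that, for every $t$, the values of $F_t$ are covered by $N$ sets of diameter at most $\tau/8$. Then*
$$\Gamma^{n+1}\le 2N\big(128\sqrt n\,\lambda/\tau\big)^n .$$

We apply it to a stationary attack. Suppose that, in a live state of sign $\omega$, every type attacks with probability $(1+\rho)x_\omega$. Then $x_\omega$ is the hit rate, and we assume $x_\omega\le1/K$.

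Let $\mathbb P^0$ be the test law under which a live state emits $*$ with probability $x_\omega$, and a uniform element of $\Xi$ otherwise. The likelihood ratio of type $k$ against $\mathbb P^0$ before round $t$ is $\Lambda_t^k=\prod_{u<t}(1+\zeta_u^k)$. Here, with $x=x_{\omega_t}$,
$$\zeta_t=\frac{\rho xK}{1-x}\,\Pi e_{o_t}\quad\text{if $s_t$ is live and $o_t\ne*$},\qquad \zeta_t=0\quad\text{otherwise}. \tag{2}$$
Under $\mathbb P^0$, each $\zeta_t^k$ has conditional mean zero and conditional variance $\mu_t=\mathbf 1\{s_t\text{ live}\}\,\beta^2x^2/(1-x)$. Let $\mu$ be a constant with $\mu_t\le\mu$. We write $\mathsf D^0$ for $\mathsf D$ under $\mathbb P^0$.

**Lemma 4.4 (Rank bound).** *For all $K$, $m\in\{0,\dots,d\}$ and $\iota>0$, there is $c>0$ with the following property. In either game, take a rule of size at most $cH^{(m+1)/2}$, or any rule if $m=d$. Put $T^0=\mathsf D^0[\mathbf 1\{s_t\text{ live}\}]$ and $B=\mathsf D^0[\|f_t\|^2]$. Let $W_t=\sum_{u<t}w_u\circ\zeta_u$, where $w_u\in[-1,1]^K$ is determined before round $u$. Then*
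$$\mathsf D^0[\langle W_t,f_t\rangle]\le\sqrt{\mu H}\,\Big(\sqrt{\tfrac md\,T^0B}+\iota\Big).$$

In words, a rule that cannot afford $m+1$ counters of range $\sqrt H$ uses at most a fraction $m/d$ of the evidence.

### 4.4 Matching Lower Bounds

**Theorem 4.5 (Staircase).** *There is an absolute constant $C_0\ge1$ with the following property. For each scoring game there are $c,C>0$ such that, for all sufficiently large $H$ and all $m\in\{0,\dots,d\}$:*

*(a) If $mK$ is even, some clock-free rule with at most $CH^{m/2}$ memory states satisfies*
$$V_H(\Psi)\ge\frac{\beta^2}{2}\cdot\frac md-C_0\beta^3 .$$
*So does a projected gradient rule with $m$ parameters and sensitivity at most $C$.*

*(b) Every rule of size at most $cH^{(m+1)/2}$, and every rule if $m=d$, satisfies*
$$V_H(\Psi)\le\frac{\beta^2}{2}\cdot\frac md+C_0\beta^3 .$$

For small $\beta$, raising the memory from $CH^{m/2}$ to $cH^{(m+1)/2}$ therefore gains almost nothing. Since $dK$ is always even, part (a) always applies with $m=d$. This gives our main result.

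**Corollary 4.6 (Memory complexity).** *There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$ and $\eta\in(0,1]$, there are a scoring game and $c>0$ such that, for all sufficiently large $H$, no rule of size at most*
$$cH^{(\lfloor(1-\eta)d\rfloor+1)/2}$$
*is $c_0\eta^3$-optimal. In particular:*

1. *At accuracy $c_0d^{-3}$, a defense needs $\Omega(H^{(K-1)/2})$ memory states, which matches Theorem 4.1.*
2. *At the same accuracy, a rule with $1\le q<K-1$ parameters needs sensitivity $\Omega(H^{(K-1-q)/(2q)})$.*
3. *At accuracy $c_0\eta^3$, which does not depend on $K$, a defense needs $\Omega(H^{(1-\eta)(K-1)/2})$ memory states.*

The last theorem gives up the sharp exponent in exchange for a nearly maximal gap. Rewards in the repair game depend only on the public state, so the defender observes them.

**Theorem 4.7 (Almost total loss).** *For every $\varepsilon\in(0,1/2)$ there is $c(\varepsilon)>0$ such that, in the repair game with $K\ge1/\varepsilon$ types and for all sufficiently large $H$,*
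$$V_H^*\ge1-9\varepsilon,\qquad\text{while}\qquad V_H(\Psi)\le7\varepsilon\ \text{ for every rule of size at most }H^{c(\varepsilon)K}.$$

## 5 Conclusion and Future Work

In the worst case, a near-optimal adaptation rule needs as many states as a belief grid of mesh $H^{-1/2}$, up to a constant factor. If it has bounded sensitivity, it also needs as many parameters as a belief. Gradient adaptation does not avoid this cost, although in the scoring game it uses memory at the optimal rate. Two questions remain open: the exact dependence on $\varepsilon$, and how to find the memory exponent of a given game from its data.

## References

- Abreu, D., Pearce, D., and Stacchetti, E. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- Aumann, R. J. and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- Baruch, G., Baruch, M., and Goldberg, Y. A little is enough: Circumventing defenses for distributed learning. *NeurIPS*, 2019.
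- Bewley, T. and Kohlberg, E. On stochastic games with stationary optimal strategies. *Math. Oper. Res.*, 1978.
- Braverman, M., Garg, S., and Woodruff, D. P. The coin problem with applications to data streams. *FOCS*, 2020.
- Braverman, M., Garg, S., and Zamir, O. Tight space complexity of the coin problem. *FOCS*, 2021.
- Bronshtein, E. M. and Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- Chatterjee, K., Saona, R., and Ziliotto, B. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.*, 2022.
- Hansen, K. A., Ibsen-Jensen, R., and Neyman, A. The Big Match with a clock and a bit of memory. *Math. Oper. Res.*, 2023.
- Hellman, M. E. and Cover, T. M. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- Horák, K., Bošanský, B., Kovařík, V., and Kiekintveld, C. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence*, 2023.
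- Krylov, N. V. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Math. J.*, 1976.
- Kuo, H.-J. and Trudinger, N. S. On the discrete maximum principle for parabolic difference operators. *RAIRO Modél. Math. Anal. Numér.*, 1993.
- Kutay, E., Eryilmaz, A., and Shroff, N. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.
- Li, H., Sun, X., and Zheng, Z. Learning to attack federated learning: A model-based reinforcement learning attack framework. *NeurIPS*, 2022.
- Li, T., Li, H., Pan, Y., Xu, T., Zheng, Z., and Zhu, Q. Meta Stackelberg game: Robust federated learning against adaptive and mixed poisoning attacks. arXiv:2410.17431, 2024.
- MacDermed, L. and Isbell, C. L. Solving stochastic games. *NeurIPS*, 2009.
- McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
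- Pan, Y., Li, T., Li, H., Xu, T., Zheng, Z., and Zhu, Q. A first order meta Stackelberg method for robust federated learning. arXiv:2306.13800, 2023.
- Shapley, L. S. Stochastic games. *PNAS*, 1953.
- Tso, K. On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations. *Comm. Partial Differential Equations*, 1985.
- Venel, X. and Ziliotto, B. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.*, 2016.
- Ziliotto, B. Mertens conjectures in absorbing games with incomplete information. *Ann. Appl. Probab.*, 2024.

## A Limitations

**Worst-case games.** The hard games are stylized BSMGs, and we do not claim that a given FL deployment needs this much memory. The bounds concern memory states and adapted parameters, not running time.

**Precision.** The staircase is determined up to an additive $C_0\beta^3$, and we construct a matching rule for step $m$ only when $mK$ is even. The threshold on $H$ depends on the game. The constants, especially $c(\varepsilon)$, are not optimized.

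## B Algorithms

This section gives the rules used in Theorem 4.5(a). Suppose $mK$ is even. Take the span of the vectors $(\cos(2\pi jk/K))_k$ and $(\sin(2\pi jk/K))_k$ for $1\le j\le\lfloor m/2\rfloor$, together with $((-1)^k)_k$ if $m$ is odd. Let $P$ be the orthogonal projection onto this span.

The span has dimension $m$, is orthogonal to $\mathbf 1$, and is invariant under cyclic shifts. Hence $P_{kk}=m/K$ for every $k$. We identify the span with $\mathbb R^m$ through an orthonormal basis.

Put $\alpha=\beta^2m/d=\rho^2m$ and $U(o)=\rho\delta K\,Pe_o$. For all $o,k\in\Xi$,
$$\sum_{o'}U(o')=0,\qquad \|U(o)\|^2=\frac1K\sum_{o'}\big(U(o')^k\big)^2=\alpha\lambda,\qquad |U(o)^k|\le U(o)^o=\rho\delta m. \tag{B1}$$
Let $h=\beta^3/\sqrt K$, and let $\ell$ be the least multiple of $h\delta$ with $\ell^2\ge K/\beta^3$.

**Algorithm 1 (Gradient adaptation of rank $m$).** Set $\kappa=-3\alpha/2$ and $\theta_0=0$. In round $t$:

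1. If the state is live, audit with probability $\delta(1+\kappa\omega_t)$.
2. Clip each of the $K$ coordinates of $\theta_t$ to $[-1,1]$. Play an unbiased random rounding of the result to neighboring points of the action grid.
3. If the state is live and $o_t\ne*$, let $\theta_{t+1}$ be the projection of $\theta_t+U(o_t)$ onto $[-\ell,\ell]^m$. Otherwise keep $\theta_t$.

Step 3 is a projected gradient step on the surrogate reward $\theta\mapsto\theta^{o_t}$. Under a test law, the states and observations do not depend on $\theta$, and step 3 is nonexpansive. After the cube is rescaled to $[0,1]^m$, the sensitivity is therefore at most $2\ell$.

The *finite version* replaces $U(o_t)$ by an unbiased random rounding to neighboring points of $h\delta\,\mathbb Z^m$. It has $(2\ell/(h\delta)+1)^m\le CH^{m/2}$ memory states.

## C Theoretical Results

### C.1 Proof of Theorem 4.1

Scale the rewards so that $r_{\max}=1$. We use the theorem of Bronshtein and Ivanov (1975) in the following form. For $h\in(0,1]$, every nonempty compact convex set in $[-1,1]^K$ contains at most $C_Kh^{-(K-1)/2}$ points whose convex hull is within distance $h$ of every point of the set.

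Let $\mathcal Z_s$ be the set of $z\in[-1,1]^K$ such that some defender strategy, started at $s$, guarantees at least $z^\xi$ against every type $\xi$. This set is convex, because the defender can mix strategies. By Kuhn's theorem it suffices to consider behavior strategies. These form a compact space on which each guarantee is upper semicontinuous, so $\mathcal Z_s$ is compact.

Take $z\in\mathcal Z_s$ and a behavior strategy that guarantees it. Let $y$ be its first mixed action. Let $z(a,s',o)\in\mathcal Z_{s'}$ be the vector of guarantees of its continuation after $(a,s',o)$. The attacker observes $(a,s',o)$ and can respond to each continuation separately. So, for all $\xi$ and $b$,
$$z^\xi\le\sum_ay(a)\Big[\lambda r(s,a,b,\xi)+\gamma\sum_{s',o}\mathcal T(s',o\mid s,a,b,\xi)\,z^\xi(a,s',o)\Big].$$

Choose approximating subsets $\widetilde{\mathcal Z}_s\subseteq\mathcal Z_s$ with $h=\varepsilon\lambda$. The rule stores the index of a point $z_t\in\widetilde{\mathcal Z}_{s_t}$ and plays the corresponding $y$. It then draws $z_{t+1}\in\widetilde{\mathcal Z}_{s_{t+1}}$ with mean within $h$ of $z_t(a_t,s_{t+1},o_t)$. Against any strategy of type $\xi$,
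$$\mathbb E[\lambda r_t+\gamma z_{t+1}^\xi]\ge\mathbb Ez_t^\xi-\gamma h .$$
Multiplying by $\gamma^t$ and summing gives $\mathsf D[r_t]\ge\mathbb Ez_0^\xi-\gamma h/\lambda$.

Draw $z_0$ with mean within $h$ of a maximizer of $Q\cdot z$ over $\mathcal Z_{s_0}$. The total loss is at most $h+\gamma h/\lambda=\varepsilon$. ∎

### C.2 Proof of Lemma 4.3

Assume $\Gamma>0$ and discard atoms of probability zero. Let $\mathcal B\subset\mathbb R^n$ be the ball of radius $\Gamma/(4\sqrt n)$ about the origin. For $p\in\mathcal B$ we have $|p\cdot f_t|\le\Gamma/4$. Define
$$Y_t^p=\mathbb E\Big[\sum_{j\ge0}\lambda\gamma^jI_{t+j}\,\Big|\,\mathcal F_t\Big]+p\cdot F_t,\qquad \varphi_t(p)=\sup_{u\ge t}\gamma^u\max Y_u^p,$$
where the maximum is over the atoms of $\mathcal F_u$. Then
$$Y_t^p-\gamma\,\mathbb E[Y_{t+1}^p\mid\mathcal F_t]\le\lambda(I_t+\Gamma/4)\le2\lambda. \tag{C1}$$
We say that $p$ *touches* an atom $v$ of $\mathcal F_t$ if $\gamma^tY_t^p(v)=\varphi_t(p)$.

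**Step 1: every slope often touches a spread atom.** The sequence $\varphi_t(p)$ is nonincreasing, tends to $0$, and satisfies $\varphi_0(p)\ge\mathbb EY_0^p\ge3\Gamma/4$.

If $\varphi_t(p)>\varphi_{t+1}(p)$, then $p$ touches some atom $v$ of $\mathcal F_t$. Since $\varphi_{t+1}(p)\ge\gamma^{t+1}\mathbb E[Y_{t+1}^p\mid v]$, inequality (C1) bounds the drop by $\lambda\gamma^t(I_t(v)+\Gamma/4)$. Summing the drops gives
$$\sum_t\lambda\gamma^t\,\mathbf 1\{p\text{ touches a spread atom of }\mathcal F_t\}\ge\Gamma/2. \tag{C2}$$

**Step 2: at any one time, few slopes do so.** Suppose $p$ and $p'$ touch spread atoms $v$ and $v'$ of $\mathcal F_t$, with $|F_t(v)-F_t(v')|\le\tau/8$. On $v$, consider the random variables
$$Z=Y_t^p(v)-\gamma Y_{t+1}^p,\qquad Z'=Y_t^{p'}(v')-\gamma Y_{t+1}^{p'}.$$
Both are nonnegative, by the definition of touching. Since $Y_t^p(v')\le Y_t^p(v)$,
$$Y_t^{p'}(v')-Y_t^{p'}(v)\le(p'-p)\cdot\big(F_t(v')-F_t(v)\big)\le\tau|p-p'|/8 .$$
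Together with (C1), this gives $\mathbb E[Z\mid v]\le2\lambda$ and $\mathbb E[Z'\mid v]\le2\lambda+\tau|p-p'|/8$.

The deviation of $Z-Z'$ from its conditional mean is $\gamma(p'-p)\cdot\Delta_t$. As $v$ is spread,
$$\gamma\tau|p-p'|\le2\,\mathbb E[\,|Z-Z'|\mid v]\le8\lambda+\tau|p-p'|/4 .$$
Since $\gamma\ge1/2$, we get $|p-p'|\le32\lambda/\tau$.

The slopes that touch a spread atom of $\mathcal F_t$ are therefore covered by $N$ balls of radius $32\lambda/\tau$. Averaging (C2) over a uniform $p\in\mathcal B$ yields
$$\frac\Gamma2\le N\Big(\frac{128\sqrt n\,\lambda}{\tau\Gamma}\Big)^n .\qquad∎$$

### C.3 Proof of Lemma 4.4

We work under $\mathbb P^0$. Let $\mathcal F_t$ be generated by everything that happens before the actions of round $t$, including the memory states. Define $F_t$ and $\Delta_t$ as in Lemma 4.3. Then $F_t$ is the outlook $F_t(s_t,\theta_t)$, or $\mathbf 1_D$ after a commitment.

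**Step 1: an energy bound.** We have $F_t=\lambda\mathbb E[f_t\mid\mathcal F_t]+\gamma\mathbb E[F_{t+1}\mid\mathcal F_t]$. By convexity,
$$\mathbb E|F_t|^2\le\lambda\mathbb E|f_t|^2+\gamma\mathbb E|F_{t+1}|^2-\gamma\mathbb E|\Delta_t|^2 .$$
Multiplying by $\gamma^t$ and summing gives $\sum_t\gamma^{t+1}\mathbb E|\Delta_t|^2\le KB$.

Put $\chi_t=\sqrt{K/(1-x_{\omega_t})}\,\Pi e_{o_t}$ if $s_t$ is live and $o_t\ne*$, and $\chi_t=0$ otherwise. By (2), $\zeta_t=\sqrt{\mu_tK/d}\,\chi_t$. Also $|\chi_t|\le\sqrt K$. In a live state, $\chi_t$ has conditional mean zero and conditional covariance $\Pi$.

Let $C_t=\mathbb E[\Delta_t\chi_t^\top\mid\mathcal F_t]$, which vanishes outside live states. Bessel's inequality, applied to each row, gives
$$\sum_t\gamma^{t+1}\,\mathbb E\|C_t\|_{\mathrm F}^2\le KB\le K. \tag{C3}$$

**Step 2: reduction to one singular value.** Exchanging sums and conditioning,
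$$\mathsf D^0[\langle W_t,f_t\rangle]=\sum_t\gamma^{t+1}\mathbb E\langle w_t\circ\zeta_t,F_{t+1}\rangle=\sum_t\gamma^{t+1}\,\mathbb E\Big[\sqrt{\tfrac{\mu_t}{Kd}}\ \operatorname{tr}\big(\operatorname{diag}(w_t)C_t\big)\Big].$$
Let $\sigma_t$ be the $(m+1)$-st largest singular value of $C_t$. The trace is at most the sum of the singular values of $C_t$, and hence at most $\sqrt m\,\|C_t\|_{\mathrm F}+K\sigma_t$. By Cauchy–Schwarz, (C3) and $K\le2d$,
$$\mathsf D^0[\langle W_t,f_t\rangle]\le\sqrt{\mu H}\,\Big(\sqrt{\tfrac md\,T^0B}+\sqrt2\,\Sigma\Big),\qquad \Sigma=\delta\sum_t\gamma^{t+1}\mathbb E\sigma_t .$$
If $m=d$, then $\sigma_t=0$ because $C_t\mathbf 1=0$, and we are done.

Otherwise put $\iota_0=\iota/4$ and split according to whether $\sigma_t\ge\iota_0\delta$. Cauchy–Schwarz and (C3) give
$$\Sigma\le\iota_0+\sqrt{K\,\mathsf D^0[\mathbf 1\{\sigma_t\ge\iota_0\delta\}]}. \tag{C4}$$

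**Step 3: applying the maximum principle.** Put $n=m+1$ and $\tau=2^{-K}\iota_0\delta$. Suppose $\sigma_t\ge\iota_0\delta$, and let $E$ be the $K\times n$ matrix of the top $n$ left singular vectors of $C_t$.

By the Cauchy–Binet formula, some set $J$ of $n$ rows has $|\det E_J|\ge2^{-K/2}$. All singular values of $E_J$ are at most $1$, so the least is at least $2^{-K/2}$. Thus, for every $p$ supported on $J$,
$$2^{-K/2}\iota_0\delta\,|p|\le|C_t^\top p|\le\sqrt K\ \mathbb E[\,|p\cdot\Delta_t|\mid\mathcal F_t].$$
Since $\sqrt K\le2^{K/2}$, the current atom is $\tau$-spread for the coordinates in $J$.

Next we cover the values of $F_t$. With $N$ memory states, there are at most $4N+2^K$ values. With $q$ parameters and sensitivity $L$, subdividing the cube covers the values by $4\lceil8L\sqrt K/\tau\rceil^q+2^K$ sets of diameter at most $\tau/8$. In both cases $C'cH^{n/2}$ sets suffice, where $C'$ depends only on $K$ and $\iota$.

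Apply Lemma 4.3 to each of the at most $2^K$ sets $J$. Since $\lambda/\tau=2^K\delta/\iota_0$, the powers of $H$ cancel, and
$$\mathsf D^0[\mathbf 1\{\sigma_t\ge\iota_0\delta\}]\le C''c^{1/(n+1)},$$
where $C''$ depends only on $K$ and $\iota$. For small enough $c$, (C4) gives $\Sigma\le2\iota_0$, and so $\sqrt2\,\Sigma\le\iota$. ∎

### C.4 Proofs of Theorem 4.5 and Corollary 4.6

In this subsection $O(\cdot)$ hides absolute constants, and $H$ is large in terms of $K$ and $\beta$. Put $\alpha=\beta^2m/d$ and $T=\mathsf D[\mathbf 1\{s_t\text{ live}\}]$. We first show that either player alone can tie the average sign to $T$.

**Lemma C.1.** *Let $|\kappa|\le1/2$. Suppose that, in live states, one of the two events "hit" and "audit" has conditional probability $x_\omega=\delta(1+\kappa\omega)$ given the past, independently of the other event. Then*
$$\mathsf D[\omega_t]=\kappa(1-2T)+O(\kappa^2+\delta).$$

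*Proof.* Let $T_\omega$ and $T_\omega^*$ be the $\mathsf D$-weights of the live and frozen states of sign $\omega$. Put
$$c_\omega=\delta\sum_t\gamma^t\,\mathbb P\big(s_t=(\omega,\text{live})\text{ and the other event occurs}\big).$$
By (1), $T^*_\omega=\gamma(1+\kappa\omega)c_\omega$. In particular $c_\omega\le4$.

Let $\Phi_\omega=\sum_t\gamma^t\,\mathbb P(\text{the sign flips from }\omega\text{ in round }t)$. A flip needs exactly one of the two events, so
$$\delta\Phi_\omega=(1+\kappa\omega)T_\omega+(1-2x_\omega)c_\omega=(1+\kappa\omega)T_\omega+(1-\kappa\omega)T_\omega^*+O(\kappa^2+\delta).$$
Flips alternate in direction, so $|\Phi_{+1}-\Phi_{-1}|\le1$. Subtracting the two identities gives $\mathsf D[\omega_t]+\kappa T-\kappa(1-T)=O(\kappa^2+\delta)$. ∎

**Proof of Theorem 4.5(a).** Run either version of Algorithm 1 against any strategy of type $\xi$. Let $X_t$ be the sum of the exact increments $U(o_u)$ before round $t$, with no rounding or projection. Write
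$$X_t=M_t+\nu_tU(\xi),$$
where $\nu_t$ counts the traces and $M_t$ collects the idle rounds. By (B1), $M_t$ is a martingale.

*Number of traces.* Given the past, a trace is $\rho/(\delta(1+\kappa\omega_t))\le2\rho/\delta$ times as likely as a freeze. Hence $\mathbb P(\nu_\infty\ge j)\le(1+\delta/(2\rho))^{-j}$, which gives $\mathbb E\nu_\infty^4=O((\rho/\delta)^4)$.

*Linear term.* By (1), $\sum_t\gamma^{t+1}\mathbb P(\text{freeze in round }t)=1-T$. The same comparison of traces with freezes, together with (1) and (B1), gives
$$\mathsf D[X_t^\xi]=\rho\delta m\sum_t\gamma^{t+1}\mathbb P(\text{trace in round }t)\ge\alpha(1-|\kappa|)(1-T).$$

*Quadratic term.* By (1) and (B1), $\mathsf D[\|M_t\|^2]\le\alpha T$. Also $\mathbb E\|\nu_tU(\xi)\|^2=O(\alpha\rho^2)=O(\beta^4)$. The triangle inequality gives
$$\mathsf D[\|X_t\|^2]\le\alpha T+O(\beta^3).$$

*Clipping.* Rosenthal's martingale inequality and (B1) give $\mathbb E(M_t^k)^4=O((\alpha\lambda t)^2+t(\rho\delta m)^4)$. The trace part has fourth moment $O(\alpha^4)$ in each coordinate. So $\mathsf D[(X_t^k)^4]=O(\beta^4)$ for every $k$.

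Clipping does not increase the norm, and it moves a coordinate $x$ by at most $x^4$. Since $\bar X_t=0$, we obtain
$$\mathsf D[g(\operatorname{clip}X_t,\xi)]\ge2\alpha(1-T)-\alpha T-O(\beta^3). \tag{C5}$$

*Rounding and projection.* Let $\widehat X_t$ be the unprojected sum of the increments actually used. Then $\widehat X_t-X_t$ is a martingale whose increments have norm at most $\beta^3\delta$. Hence $\mathsf D[|\widehat X_t-X_t|]\le\beta^3$.

Doob's inequality gives $\mathbb E\max_{u\le t}|\widehat X_u|^2=O(K(1+\lambda t))$. We have $\theta_t=\widehat X_t$ until $\widehat X$ leaves the cube, so
$$\mathsf D[\mathbf 1\{\theta_t\ne\widehat X_t\}]=O(K/\ell^2)=O(\beta^3).$$
On $[-1,1]^K$, the function $g$ is bounded by $5$ and is $6$-Lipschitz in the supremum norm. The action grid has mesh at most $\beta^3$. Therefore (C5) also holds for $\mathsf D[g(f_t,\xi)]$.

Finally, apply Lemma C.1 to the audits, with $\kappa=-3\alpha/2$. The payoff is at least
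$$-\tfrac32\alpha(1-2T)+\alpha(2-3T)-O(\beta^3)=\alpha/2-O(\beta^3).\qquad∎$$

**Proof of Theorem 4.5(b).** Let every type use the stationary attack with $x_\omega=\delta(1+\kappa\omega)$ and $\kappa=\alpha/2$. We now average $T$ over the types. For large $H$ we may take $\mu=\beta^2(1+\beta)\lambda$.

Write $\Lambda_t=\mathbf 1+W_t+R_t$, where
$$W_t=\sum_{u<t}\zeta_u,\qquad R_t=\sum_{u<t}(\Lambda_u-\mathbf 1)\circ\zeta_u .$$
Since $\mathbb E^0(\Lambda_u^k-1)^2\le(1+\mu)^u-1$, we have $\mathbb E^0(R_t^k)^2\le(1+\mu)^t-1-t\mu$. With $y=\gamma\mu H\le3/8$, summing gives
$$\mathsf D^0[\|R_t\|^2]\le\frac{y^2}{1-y}=O(\beta^4).$$
As $\bar W_t=0$, we have $\bar\Lambda_t=1+\bar R_t$. It follows that $|T-T^0|=O(\beta^2)$.

Averaged over the types, the expected score in round $t$ is the $\mathbb P^0$-expectation of
$$2\langle\Lambda_t,\Pi f_t\rangle-\bar\Lambda_t\|f_t\|^2\le2\langle W_t,f_t\rangle-\|f_t\|^2+3\|R_t\|\,\|f_t\|,$$
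where we used $\|f_t\|\le1$. The last term is at most $\beta\|f_t\|^2+\frac9{4\beta}\|R_t\|^2$. Lemma 4.4 with $w_u=\mathbf 1$ and $\iota=\beta^3$ now bounds the discounted score by
$$2\sqrt{\alpha(1+\beta)T^0B}-(1-\beta)B+O(\beta^3)\le\frac{1+\beta}{1-\beta}\,\alpha T^0+O(\beta^3)=\alpha T+O(\beta^3).$$

Lemma C.1, applied to the hits, gives $\mathsf D[\omega_t]=\alpha/2-\alpha T+O(\beta^3)$. The payoff is therefore at most $\alpha/2+O(\beta^3)$. ∎

**Proof of Corollary 4.6.** Take $\beta=\eta/(8C_0)$ and $m=\lfloor(1-\eta)d\rfloor$. Apply part (a) with rank $d$ and part (b) with rank $m$. Every rule of size at most $cH^{(m+1)/2}$ falls short of $V_H^*$ by at least
$$\frac{\eta\beta^2}2-2C_0\beta^3=\frac{\eta^3}{256C_0^2}.$$
Take $c_0=1/(512C_0^2)$. Items 1 and 2 are the case $\eta=1/d$. Item 3 follows from $m+1>(1-\eta)d$. ∎

### C.5 Proof of Theorem 4.7

Put $t_0=\lceil H/\varepsilon\rceil\le2H/\varepsilon$. The rounds from $t_0$ onward have total weight $\gamma^{t_0}\le\varepsilon$.

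**An unrestricted defender wins.** The defender never audits at sign $+1$, and audits with probability $\delta$ at sign $-1$. Let $J=\lceil\varepsilon/\delta\rceil\le2\varepsilon/\delta$. Right after the $J$-th hit, if the state is live, it commits to the $\lfloor\varepsilon K\rfloor$ elements of $\Xi$ observed most often. We bound its three sources of loss against any strategy of type $\xi$.

*Time at sign $-1$.* Each visit to $(-1,\text{live})$ starts with a hit and lasts at most $1/\delta$ rounds in expectation. This state therefore has weight at most $\lambda J/\delta\le2\varepsilon$.

*Freezing.* Each hit meets an audit with probability at most $\delta$. So the game freezes with probability at most $\delta J\le2\varepsilon$.

*A wrong repair.* The outcomes of successive attacks can be sampled in advance, independently. The number $\nu$ of traces before the $J$-th hit is then a sum of $J$ independent geometric variables of mean $\rho$. Hence $\nu\ge\rho J/2$ with probability at least $1-\varepsilon$ for large $H$, whatever the attacker does.

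At the commitment, the count of symbol $k$ minus the mean count equals $M_t^k+\nu(\mathbf 1\{k=\xi\}-1/K)$. Here $M^k$ is the martingale formed by the idle rounds, with conditional variance at most $1/K$ per round. Put $y=\rho J/8$, and call $k$ *noisy* if $\max_{t\le t_0}|M_t^k|\ge y$. By Doob's maximal inequality,
$$\mathbb P(k\text{ is noisy})\le\frac{t_0}{Ky^2}\le\frac{128}{\beta^2\varepsilon^3}\le\varepsilon^2 .$$

Suppose the commitment occurs by round $t_0$, that $\nu\ge\rho J/2$, and that $\xi$ is not noisy. Then the centered count of $\xi$ exceeds $y$, while that of every other non-noisy symbol is below $y$. So $\xi\in D$ unless at least $\lfloor\varepsilon K\rfloor\ge\varepsilon K/2$ symbols are noisy. By Markov's inequality, this has probability at most $2\varepsilon$.

Including late commitments, wrong repairs cost at most $\varepsilon+\varepsilon+\varepsilon^2+2\varepsilon\le5\varepsilon$. Adding the three losses gives $V_H^*\ge1-9\varepsilon$.

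**A small rule loses.** Let every type use the stationary attack with $x_{+1}=\delta/\varepsilon$ and $x_{-1}=\delta$. For large $H$ we may take $\mu=2\beta^2\lambda/\varepsilon^2$.

*Time at sign $+1$.* Let $T_{+1}$ be the weight of $(+1,\text{live})$. Every hit ends a visit to this state. Every visit but the first begins with a hit or an audit at $(-1,\text{live})$.

The expected discounted number of hits at $(-1,\text{live})$ is at most $\delta/\lambda=1/\delta$. The expected number of audits there is also at most $1/\delta$, since each one freezes the game with probability $\delta$. Hence $x_{+1}T_{+1}/\lambda\le1+2/\delta$, which gives $T_{+1}\le3\varepsilon$.

*Time in the safe state.* Averaged over the types, the weight of *safe* is $\mathsf D^0[\langle\Lambda_t,f_t\rangle]$. Put $\Lambda_*=\varepsilon^{-2}\exp(4\beta^2/\varepsilon^3)$. Let $\widetilde\Lambda^k$ be $\Lambda^k$ stopped when it first exceeds $\Lambda_*$.

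For $t\le t_0$ we have $\mathbb E^0(\Lambda_t^k)^2\le(1+\mu)^{t_0}\le\varepsilon^2\Lambda_*$. The nonnegative martingale $\Lambda^k$ exceeds $\Lambda_*$ with $\mathbb P^0$-probability at most $1/\Lambda_*$. Since $\widetilde\Lambda_t^k\ge0$ and $0\le f_t^k\le1$, Cauchy–Schwarz gives $\mathbb E^0[(\Lambda_t^k-\widetilde\Lambda_t^k)f_t^k]\le\varepsilon$ for $t\le t_0$. Later rounds contribute at most $\varepsilon$ in total, and $\langle\mathbf 1,f_t\rangle\le\varepsilon$. Therefore
$$\mathsf D^0[\langle\Lambda_t,f_t\rangle]\le3\varepsilon+\mathsf D^0[\langle\widetilde\Lambda_t-\mathbf 1,f_t\rangle].$$

The process $(\widetilde\Lambda_t-\mathbf 1)/\Lambda_*$ has the form $W_t$ of Lemma 4.4, with $w_u^k=\Lambda_u^k/\Lambda_*$ before the stop and $w_u^k=0$ afterward. Choose
$$\iota=\frac{\varepsilon^2}{3\beta\Lambda_*},\qquad m=\lfloor\iota^2d\rfloor .$$
For a rule of size at most $cH^{(m+1)/2}$, the lemma bounds the last term by $\Lambda_*\cdot(\sqrt2\,\beta/\varepsilon)\cdot2\iota\le\varepsilon$. Such a rule earns at most $3\varepsilon+4\varepsilon=7\varepsilon$.

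Since $m+1>\iota^2K/2$, we have $cH^{(m+1)/2}\ge H^{\iota^2K/4}$ for large $H$. The theorem follows with $c(\varepsilon)=\iota^2/4$. ∎

## D Related Works

**Meta-Stackelberg defense.** Pan et al. (2023) and Li et al. (2024) introduce the model and study how to train the initialization of a gradient rule. Our lower bounds concern every rule of a given size, however it is trained.

**Games with incomplete information.** Representing the uninformed player by one promised payoff per type goes back to Aumann and Maschler (1995), and the recursive form follows Abreu et al. (1990). MacDermed and Isbell (2009) approximate such payoff sets by polytopes, and Horák et al. (2023) use finite families of payoff vectors to solve one-sided games. Theorem 4.1 is a direct application of these ideas. The contribution here is that its exponent cannot be improved.

Our flip-and-freeze dynamics come from the example of Bewley and Kohlberg (1978), in which optimal mixing probabilities have order $\sqrt\lambda$. We use that rate to generate weak evidence within a fixed game. Ziliotto (2024) approximates absorbing games with observed moves by a belief grid that does not depend on the horizon. Hansen et al. (2023) study memory in a different setting, with complete information and an unknown horizon.

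**Inference with finite memory.** Hellman and Cover (1970) characterize clock-free binary hypothesis testing. Their result already shows that detecting a bias $\delta$ takes order $1/\delta$ states. With a clock, Braverman et al. (2020) prove logarithmic space lower bounds for the coin problem and its multi-coin versions. Braverman et al. (2021) locate the bias at which polynomial width becomes necessary. These streaming bounds determine the number of bits up to a constant factor, whereas matching Theorem 4.1 requires the number of states up to a constant factor, in every dimension. Kutay et al. (2026) study memory limits for single-agent partially observable control.

**Maximum principles.** The contact-set argument in Lemma 4.3 is adapted from the parabolic Aleksandrov–Bakelman–Pucci estimate of Krylov (1976) and Tso (1985). Kuo and Trudinger (1993) give a version for difference operators. We are not aware of an earlier use of this argument for memory lower bounds.
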